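# Averaged Linear Stochastic Approximation: A Short Proof by Backward Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Lakshminarayanan and Szepesvári (2017) bounded the mean squared error (MSE) of linear stochastic approximation with a constant step-size and Polyak-Ruppert averaging. They assume i.i.d. data with finite variance and a Hurwitz mean matrix. We give a short proof of their bound. The averaged error is written as a sum in which each noise vector is multiplied by a matrix depending only on later data. The noise terms are then orthogonal, and one backward induction bounds all the matrices. No individual iterate has to be estimated.

We keep the full range of step-sizes and the dependence on every problem parameter, and we drop one assumption. The numerical constant must change, because the inequality as printed in 2017 is false. We show that it becomes true when its right-hand side is multiplied by 4, and that no smaller absolute factor suffices.

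## 1 Introduction

Given i.i.d. observations $(b_t,A_t)\in\mathbb R^d\times\mathbb R^{d\times d}$, a linear stochastic approximation algorithm (LSA) with a constant step-size $\alpha>0$ and Polyak-Ruppert averaging [3, 4] computes

$$
\theta_t=\theta_{t-1}+\alpha(b_t-A_t\theta_{t-1}),\qquad \hat\theta_t=\frac1{t+1}\sum_{k=0}^t\theta_k. \tag{1}
$$

The output $\hat\theta_t$ estimates the solution $\theta_*$ of $\mathbf E[A_t]\theta=\mathbf E[b_t]$. Stochastic gradient descent for least squares and several temporal difference (TD) methods have this form.

**Motivation and Contribution:** The main theorem of Lakshminarayanan and Szepesvári [1, Theorem 1] bounds the MSE of $\hat\theta_t$ by an explicit $O(1/t^2)$ bias term and an explicit $O(1/t)$ variance term. Their proof has two stages, as do the later general proofs known to us. One stage bounds the iterates $\theta_k$, and the other passes from the iterates to their average. We bound the average directly.

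The **main contributions** are the following.

- **A Short Proof** (Theorem 1, Appendix B.1): A telescoping sum, one induction and Pythagoras' theorem give the bound of [1] up to an absolute factor. The argument covers every change of basis and every step-size allowed in [1].
- **The Correct Constant** (Theorem 2 and Proposition 1, Appendix B.2): An absolute factor is unavoidable, and the best one is 4. The short proof does not depend on this part.

## 2 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb C^d$ and for the induced matrix norm. The conjugate transpose of $C$ is $C^*$, and $\lambda_{\min}$ is the least eigenvalue of a Hermitian matrix. The invertible complex $d\times d$ matrices form $\mathrm{GL}(d)$, and $\kappa(U)=\|U\|\|U^{-1}\|$. As in [1], *Hurwitz* means that the spectrum lies in the open right half-plane.

**Definition 1.** Let $(b,A)\sim P$ be square integrable, with mean $(b_P,A_P)$. For $U\in\mathrm{GL}(d)$, put $\Lambda=U^{-1}AU$ and $\bar\Lambda=U^{-1}A_PU$. For $\alpha>0$, define

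$$
\rho_d=\lambda_{\min}\big(\bar\Lambda+\bar\Lambda^*-\alpha\bar\Lambda^*\bar\Lambda\big),\qquad
\rho_s=\lambda_{\min}\big(\bar\Lambda+\bar\Lambda^*-\alpha\,\mathbf E[\Lambda^*\Lambda]\big).
$$

These are the quantities $\rho_d(\alpha,P_U)$ and $\rho_s(\alpha,P_U)$ of [1]. We have $\rho_s\le\rho_d$, because $\mathbf E[\Lambda^*\Lambda]-\bar\Lambda^*\bar\Lambda$ is positive semidefinite.

**Definition 2.** Given $U$, equip $\mathbb R^d$ with the inner product $(x,y)=\operatorname{Re}\,(U^{-1}x)^*(U^{-1}y)$ and its norm $|x|=\|U^{-1}x\|$.

The two norms are related by

$$
\|x\|\le\|U\|\,|x|,\qquad |x|\le\|U^{-1}\|\,\|x\|. \tag{2}
$$

## 3 Problem Setup

We study (1) from a deterministic starting point $\theta_0$.

**Assumption 1.**

1. The pairs $(b_t,A_t)$ are i.i.d. with law $P$, and $A_P$ is Hurwitz. In particular, $\theta_*=A_P^{-1}b_P$ exists.
2. The centred variables $M_t=A_t-A_P$ and $N_t=b_t-b_P$ satisfy $\mathbf E\|M_t\|^2\le\sigma_A^2<\infty$ and $\mathbf E\|N_t\|^2\le\sigma_b^2<\infty$.

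The further condition $\mathbf E[M_tN_t]=0$ is imposed in [1]. Our upper bounds do not need it, and our counterexamples satisfy it.

Put $e_t=\theta_t-\theta_*$, $H_t=I-\alpha A_t$, $H=I-\alpha A_P$ and $\zeta_t=N_t-M_t\theta_*$. Then (1) reads

$$
e_t=H_te_{t-1}+\alpha\zeta_t. \tag{3}
$$

The noise $\zeta_t$ has mean zero, and $\sigma:=(\mathbf E\|\zeta_t\|^2)^{1/2}\le\sigma_A\|\theta_*\|+\sigma_b$.

**Performance Metric:** Let $\mathrm{MSE}_t=\mathbf E\|\hat\theta_t-\theta_*\|^2$. Theorem 1 of [1] asserts that $\mathrm{MSE}_t\le R_t$ for $U$ and $\alpha$ as in Lemma 1 below, where

$$
R_t=\nu\left\{\frac{\|e_0\|^2}{(t+1)^2}+\frac{v^2}{t+1}\right\},\qquad
\nu=\Big(1+\frac2{\alpha\rho_d}\Big)\frac{\kappa(U)^2}{\alpha\rho_s},
$$

$$
v^2=\alpha^2\big(\sigma_A^2\|\theta_*\|^2+\sigma_b^2\big)+\alpha\sigma_A^2\|\theta_*\|\|e_0\|.
$$

## 4 Main Results and Discussion

Assumption 1 holds throughout, and the proofs are in the appendices. The first statement shows that the hypothesis of the main theorem can always be met.

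**Lemma 1.** There are $U\in\mathrm{GL}(d)$ and $\alpha_0>0$ such that $\rho_d\ge\rho_s>0$ for all $\alpha\in(0,\alpha_0)$.

**Theorem 1.** Take any $U\in\mathrm{GL}(d)$ and $\alpha>0$ for which $\rho_s>0$. For every $t\ge0$,

$$
\sqrt{\mathrm{MSE}_t}\;\le\;\frac{2\kappa(U)}{\alpha\sqrt{\rho_d\rho_s}}\cdot\frac{\|e_0\|+\alpha\sigma\sqrt t}{t+1}. \tag{4}
$$

In particular, $\mathrm{MSE}_t\le6R_t$.

**Theorem 2 (Lower Bound).** There are problems satisfying Assumption 1 and $\mathbf E[M_tN_t]=0$ with the following properties.

(a) In one problem, $d=1$, and for every $U$ and every $\alpha\in(0,1/3]$ we have $\rho_s>0$ and $\mathrm{MSE}_t>R_t$ for all large $t$.

(b) In another, $d=2$, the choice $U=I$ gives $\rho_s>0$ for all $\alpha\in(0,1)$, and
$$\lim_{\alpha\to0}\lim_{t\to\infty}\mathrm{MSE}_t/R_t=4.$$

In both problems, the ratio of the two sides of (4) tends to 1 in this iterated limit.

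**Proposition 1 (Best Constant).** Under the hypotheses of Theorem 1, $\mathrm{MSE}_t\le4R_t$ for every $t\ge0$.

**Role of the backward direction:** A perturbation $x$ of $e_k$ changes $e_k+\dots+e_t$ by $G_kx$, where $G_{k-1}=I+G_kH_k$. The matrix $G_k$ depends only on data that arrive after time $k$. Hence, for $j<k$, the vector $\zeta_j$ is independent of everything else in $(G_j\zeta_j,G_k\zeta_k)$. This inner product therefore has mean zero, however $A_j$ and $b_j$ are correlated.

**Role of $U$, $\rho_d$ and $\rho_s$:** The matrix $U$ only selects a norm. In that norm, $\rho_d$ controls the mean of $G_k$, and $\rho_s$ then controls its second moment. This produces the factor $1/(\rho_d\rho_s)$ of [1].

**Bias and Variance:** The two summands in (4) come from the initial error and from the noise. Problem (a) has only the first and problem (b) only the second, so the constant 2 cannot be lowered for either.

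**The printed constant:** Part (a) shows that no choice of $U$ or $\alpha_0$ rescues $\mathrm{MSE}_t\le R_t$. Two factors of 2 are missing in [1].

- The cross terms there lead to a geometric series with ratio $\sqrt{1-\alpha\rho_d}$ and sum about $2/(\alpha\rho_d)$. Each cross term occurs twice, which gives about $4/(\alpha\rho_d)$.
- The condition $\mathbf E[M_tN_t]=0$ does not make $N_t$ and $M_t\theta_*$ orthogonal. Thus $\sigma^2$ can be as large as $2(\sigma_A^2\|\theta_*\|^2+\sigma_b^2)$.

These remarks concern the arXiv text [1]. We make no claim about the constants in the later conference paper [2].

## 5 Related Work

**Summing covariances:** The proof in [1] expands the MSE as a double sum over pairs of iterates. It uses four lemmas on random matrix products to reduce the off-diagonal terms to diagonal ones and to bound each iterate. It then sums these bounds and changes basis by a rescaled Jordan form. Patil et al. [8] take a similar covariance route for tail-averaged TD. The idea of using $\rho_d$ for means and $\rho_s$ for second moments is from [1]. Here it is carried out by the two displayed lines in the proof of Lemma 2, which replace the product lemmas, the iterate bound and the summation of covariances.

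**Summation by parts:** Another route goes back to Polyak and Juditsky [3] and is developed in [5, 6, 7]. The simplest version we know is the second-moment theorem of Samsonov et al. [7]. It writes $A_P(\hat\theta_t-\theta_*)$ as boundary terms plus a forward martingale. The boundary terms are iterates, and the martingale increments contain $M_ke_{k-1}$. One therefore needs a stability estimate for matrix products, then a bound on the iterates, and then the martingale computation. In our decomposition the only iterate that remains is $e_0$. Those papers also obtain a sharper leading term for small $\alpha$, and high-probability bounds, which we do not address.

**Origins of the ingredients:** Identity (7) below is not new. Deterministic weights of this kind appear in [3]. The version with random weights is displayed in [1], although the estimates there do not use it. Butyrin et al. [9, Section 4.3] use random weights in a scalar example, where $(A_t)$ is independent of $(b_t)$ and one can condition on all the $A_t$. The recursion for $G_k$ is Horner's rule, and computing moments from such a recursion is familiar from the study of perpetuities [11]. Separating bias from variance by the triangle inequality in $L^2$ follows Bach and Moulines [10]. Lemma 1 is Lyapunov's classical construction, used for LSA in [6, 12]. What we add is the observation that backward orthogonality and one induction on the weights prove the whole theorem.

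## 6 Conclusion

The MSE bound for averaged constant step-size LSA follows from a second-moment bound on the weights with which the noise enters the average. These weights satisfy a one-step backward recursion, and bounding them takes two lines. The same decomposition determines the best absolute constant in the bound of [1]. Independence across time is used in both the induction and the orthogonality step, so the argument does not cover Markovian data.

## A Linear Algebra Preliminaries

For $x\in\mathbb R^d$ and $z=U^{-1}x$, expanding the square gives

$$
\mathbf E|H_kx|^2=\|z\|^2-\alpha z^*\big(\bar\Lambda+\bar\Lambda^*-\alpha\mathbf E[\Lambda^*\Lambda]\big)z.
$$

The same expansion for $H$ gives $|Hx|^2\le(1-\alpha\rho_d)|x|^2$, and in particular $\alpha\rho_d\le1$. Since $\sqrt{1-u}\le1-u/2$ for $u\le 1$, we obtain

$$
|Hx|\le\Big(1-\frac{\alpha\rho_d}2\Big)|x|,\qquad \mathbf E|H_kx|^2\le(1-\alpha\rho_s)|x|^2. \tag{5}
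$$

**Proof of Lemma 1.** As $A_P$ is Hurwitz, the integral $Q=\int_0^\infty e^{-uA_P^\top}e^{-uA_P}\,du$ converges and is positive definite. Integrating the derivative of the integrand gives $A_P^\top Q+QA_P=I$. For $U=Q^{-1/2}$, this says that $\bar\Lambda+\bar\Lambda^*=Q^{-1}$. Hence $\rho_s\ge\|Q\|^{-1}-\alpha\mathbf E\|\Lambda\|^2$, which is positive for all small $\alpha$. ∎

## B Proofs

### B.1 The Upper Bound

Fix $t$, put $K=4/(\alpha^2\rho_d\rho_s)$, and define

$$
G_{t+1}=0,\qquad G_{k-1}=I+G_kH_k\quad(k=t+1,\dots,1).
$$

Each $G_k$ is a function of $A_{k+1},\dots,A_t$, so it is independent of the data up to time $k$.

**Lemma 2.** For $0\le k\le t+1$ and $x\in\mathbb R^d$,

$$
|\mathbf E[G_k]x|\le\frac2{\alpha\rho_d}|x|,\qquad \mathbf E|G_kx|^2\le K|x|^2.
$$

*Proof.* Both claims are trivial for $k=t+1$. Assume them for some $k\ge1$. By the independence of $G_k$ and $H_k$, and by (5),

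$$
|\mathbf E[G_{k-1}]x|=|x+\mathbf E[G_k]Hx|\le|x|+\frac2{\alpha\rho_d}\Big(1-\frac{\alpha\rho_d}2\Big)|x|=\frac2{\alpha\rho_d}|x|.
$$

Next apply $|y|^2\le|y-x|^2+2(x,y)$ to $y=G_{k-1}x$. Using the induction hypothesis conditionally on $H_k$, then (5) and the line above,

$$
\mathbf E|G_{k-1}x|^2\le\mathbf E|G_kH_kx|^2+2\big(x,\mathbf E[G_{k-1}]x\big)\le\Big(K(1-\alpha\rho_s)+\frac4{\alpha\rho_d}\Big)|x|^2=K|x|^2. \tag{6}
$$

This completes the induction. ∎

**Proof of Theorem 1.** By (3), $G_{k-1}e_{k-1}=e_{k-1}+G_ke_k-\alpha G_k\zeta_k$. Summing over $k=1,\dots,t+1$ gives

$$
\sum_{k=0}^te_k=G_0e_0+W,\qquad W=\alpha\sum_{k=1}^tG_k\zeta_k. \tag{7}
$$

Lemma 2, applied conditionally on $\zeta_k$, gives $\mathbf E|G_k\zeta_k|^2\le K\,\mathbf E|\zeta_1|^2$. For $j<k$, the centred vector $\zeta_j$ is independent of the triple $G_j,G_k,\zeta_k$, so $\mathbf E(G_j\zeta_j,G_k\zeta_k)=0$. Thus $\mathbf E|W|^2\le K\alpha^2t\,\mathbf E|\zeta_1|^2$. By Lemma 2 for $G_0$ and the triangle inequality in $L^2$,

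$$
\big(\mathbf E|G_0e_0+W|^2\big)^{1/2}\le\sqrt K\Big(|e_0|+\alpha\sqrt{t\,\mathbf E|\zeta_1|^2}\Big).
$$

Dividing by $t+1$ and applying (2) proves (4).

Finally, $K\kappa(U)^2\le2\nu$, and Cauchy–Schwarz gives

$$
\big(\|e_0\|+\alpha\sqrt t\,\sigma_A\|\theta_*\|+\alpha\sqrt t\,\sigma_b\big)^2\le3\big(\|e_0\|^2+tv^2\big).
$$

Hence $\mathrm{MSE}_t\le6R_t$. ∎

### B.2 The Best Constant

**Proof of Theorem 2.** (a) Take $A_t=1$, $b_t=0$ and $\theta_0=1$, with $\sigma_A=\sigma_b=0$. Every $U$ gives $\kappa(U)=1$ and $\rho_d=\rho_s=2-\alpha$. Since $e_k=(1-\alpha)^k$, we have $\alpha^2(t+1)^2\,\mathrm{MSE}_t\to1$. On the other hand, for $0<\alpha\le1/3$,

$$
\alpha^2(t+1)^2R_t=\alpha^2\nu=\frac{2+2\alpha-\alpha^2}{(2-\alpha)^2}\le\frac{23}{25}.
$$

(b) Let $\epsilon_t$ be independent uniform signs, and take

$$
A_t=\begin{bmatrix}1&\epsilon_t\\0&1\end{bmatrix},\qquad b_t=\begin{bmatrix}-\epsilon_t\\1\end{bmatrix},\qquad\theta_0=\theta_*=\begin{bmatrix}0\\1\end{bmatrix}.
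$$

Then $M_tN_t=0$, $\sigma_A=\sigma_b=1$, $\zeta_t=(-2\epsilon_t,0)^\top$ and $\sigma=2$. With $U=I$ we have $\rho_d=2-\alpha$ and $\rho_s=2-2\alpha$. The second coordinate of $e_k$ is always zero, and the first coordinate of $\sum_{k=0}^te_k$ is

$$
-2\sum_{k=1}^t\big(1-(1-\alpha)^{t+1-k}\big)\epsilon_k.
$$

Therefore $(t+1)\,\mathrm{MSE}_t\to4$ as $t\to\infty$. Meanwhile $(t+1)R_t=2\alpha^2\nu$, which tends to 1 as $\alpha\to0$.

In both problems, the left side of (4) divided by the right side tends to $\sqrt{\rho_d\rho_s}/2$ as $t\to\infty$. This tends to 1 as $\alpha\to0$. ∎

**Proof of Proposition 1.** We expand the square in (7) in place of using the triangle inequality. Put

$$
s=\alpha\rho_s\in(0,1],\qquad \eta=\alpha(\mathbf E|\zeta_1|^2)^{1/2},\qquad \tau=\eta/\sqrt s,\qquad w_k=1-(1-s)^{t+1-k}.
$$

We have $w_{t+1}=0$, $w_{k-1}=(1-s)w_k+s$ and $4/(\alpha\rho_d)=Ks$. The induction (6) therefore gives the finer bound $\mathbf E|G_kx|^2\le Kw_k|x|^2$. Since $\sum_{k=1}^tw_k=t+1-w_0/s$,

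$$
\mathbf E|G_0e_0|^2+\mathbf E|W|^2\le K\big((t+1)\eta^2+w_0(|e_0|^2-\tau^2)\big). \tag{8}
$$

For the cross term, let $x_k=H^ke_0$ and $\beta_k=\alpha(\mathbf E|M_kx_{k-1}|^2)^{1/2}$. The deterministic sequence $x_k$ satisfies (3) with $M_kx_{k-1}$ in place of $\zeta_k$. So the identity (7) also gives

$$
G_0e_0=\sum_{k=0}^tx_k-\alpha\sum_{k=1}^tG_kM_kx_{k-1}.
$$

Take the expected inner product with $W$. The first sum contributes nothing, as $\mathbf EW=0$. Terms with different indices are orthogonal as before. By Cauchy–Schwarz and $w_k\le w_0$,

$$
\mathbf E(G_0e_0,W)=-\alpha^2\sum_{k=1}^t\mathbf E(G_kM_kx_{k-1},G_k\zeta_k)\le Kw_0\,\eta\sum_{k=1}^t\beta_k.
$$

By (5), $|x_k|^2+\beta_k^2=\mathbf E|H_kx_{k-1}|^2\le(1-s)|x_{k-1}|^2$. Cauchy–Schwarz then gives

$$
|x_k|+\sqrt s\,\beta_k\le\sqrt{(1+s)(1-s)}\,|x_{k-1}|\le|x_{k-1}|.
$$

Summing over $k$ yields $\sum_k\beta_k\le|e_0|/\sqrt s$, so $\mathbf E(G_0e_0,W)\le Kw_0\tau|e_0|$. Add twice this bound to (8), and use $2\tau|e_0|-\tau^2\le|e_0|^2$ and $w_0\le1$:

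$$
\mathbf E|G_0e_0+W|^2\le K\big(2|e_0|^2+(t+1)\eta^2\big).
$$

Divide by $(t+1)^2$ and apply (2). Since $K\kappa(U)^2\le2\nu$ and $\alpha^2\sigma^2\le2v^2$, we obtain $\mathrm{MSE}_t\le4R_t$. ∎
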